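\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Possible Minimizers and Possible Iterates\\
for Sums of Smooth Convex Functions: a Threshold at $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take any class of smooth convex functions on $\R^n$ that is closed under translations and addition of linear terms, and let each summand have a minimizer in a given ball. Let $\Lambda$ measure, relative to the radius of the ball, how far from its center one must go to find a minimizer of the sum. Let $\Gamma$ measure how far gradient steps of size at most $1/L$ and averaging can lead from the center when the summands change arbitrarily, as in an open multi-agent system.

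We prove that $\Lambda\le\Gamma\le5(32\Lambda)^{n-1}$ for every such class, with no assumption of strong convexity. For all $n$ and $\lambda\ge1$, some class has $\Lambda\le\lambda$ and $\Gamma$ at least of order $(\lambda/32)^{n-1}$.

We also locate a sharp threshold. Over the classes with $\Lambda\le\lambda$, the worst value of $\Gamma$ grows like $\sqrt n$ for each fixed $\lambda<\sqrt2$, and exponentially in $n$ for each fixed $\lambda>\sqrt2$.
\end{abstract}

\section{Introduction}
Suppose that $m$ agents cooperate to solve
\begin{equation}\label{P}
\textstyle \min_{x\in\R^n}\ \sum_{i\in[m]}f_i(x),
\end{equation}
and that we only know two things about each $f_i$: it belongs to a class $\CC$ of convex functions, and it has a minimizer within distance $r$ of the origin. One may then ask how far the \emph{minimizer} of \eqref{P} can be. In an open system, where summands arrive and leave during the computation, one must also ask how far the \emph{iterates} can be. This paper studies to what extent the answer to the first question determines the answer to the second.

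\smallskip Kuwaranancharoen and Sundaram \cite{KS18,KS23} describe the possible minimizers for two strongly convex summands. For smooth strongly convex summands with condition number $\kappa$, Hendrickx and Rabbat \cite{HR} bound the norm of the minimizer by $(1+\sqrt\kappa)r$, and use this to prove that decentralized gradient descent is stable in open systems. They list other assumptions on the summands among the directions left open. Zamani, Glineur and Hendrickx \cite{ZGH} characterize the set of possible minimizers exactly, and lower the bound to $\frac12(\sqrt\kappa+1/\sqrt\kappa)r$.

\smallskip Boundedness is also known in a very different situation, that of finitely many linear equations or inequalities. Weighted least-squares solutions are bounded uniformly in the weights \cite{Dikin,Stewart,Todd}. Projections applied in any order produce bounded sequences \cite{ADW,Meshulam,BT}, and so does the relaxation method \cite{BL}, for which Amaldi and Hauser \cite{AH} give a bound in terms of the data. These results rely on a finite list of directions or sets, just as \cite{HR} relies on a finite condition number. We are not aware of an earlier bound on the iterates that uses only a bound on the minimizers.

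\smallskip We prove such a bound for every class of convex functions with Lipschitz gradients that is closed under translations and addition of linear terms. Let $\Lambda r$ be the radius needed to contain a minimizer of any sum. Let $\Gamma r$ be the radius needed to contain all points reached from the origin by averaging and by gradient steps of size at most $1/L$ on arbitrary summands. Write $G(n,\lambda)$ for the supremum of $\Gamma$ over the classes on $\R^n$ with $\Lambda\le\lambda$. For all $n\ge1$ and $\lambda\ge1$, we show that
\begin{equation}\label{main1}
(\lambda/32)^{n-1}\le G(n,\lambda)\le5\,(32\lambda)^{n-1}.
\end{equation}
Thus $\Gamma$ is finite exactly when $\Lambda$ is, and each dimension can cost a factor of order $\Lambda$. For fixed $\lambda$ and $n\to\infty$, we show that
\begin{equation}\label{main2}
G(n,\lambda)=\begin{cases}\Theta(\sqrt n)&\text{if }1\le\lambda<\sqrt2,\\ e^{\Theta(n)}&\text{if }\lambda>\sqrt2.\end{cases}
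\end{equation}
For instance, there are classes in which every sum has a minimizer of norm at most $1.42\,r$, while the iterates can be led exponentially far. We do not settle the case $\lambda=\sqrt2$.

\smallskip Section~\ref{Sec.pre} expresses both radii in terms of Hessians. The upper and lower bounds in \eqref{main1} are proved in Sections~\ref{Sec.up} and~\ref{Sec.low}, and the threshold \eqref{main2} in Section~\ref{Sec.thr}.

\section{Preliminaries and Reduction to Hessians}\label{Sec.pre}

\subsection{Notations and Definitions}
Norms are Euclidean for vectors and spectral for matrices. We write $\BB_r=\{x:\|x\|\le r\}$ and $[m]=\{1,\dots,m\}$, and $\|x\|_A^2=\ip{x}{Ax}$ for a symmetric matrix $A\succeq0$. A function $f$ is smooth if its gradient is Lipschitz, and $L_f$ is then the best Lipschitz constant.

A \emph{curvature class} is a set $\CC$ of smooth convex functions on $\R^n$, not all affine, such that $f(\cdot-u)+\ip{g}{\cdot}\in\CC$ for all $f\in\CC$ and $u,g\in\R^n$. The constants $L_f$ need not be bounded over $\CC$. Prescribing a set of admissible Hessians is one way to obtain such a class.

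\smallskip The \emph{minimizer radius} $\Lambda(\CC)$ is the infimum of the numbers $\lambda$ with the following property: for all $r>0$, every finite sum of functions of $\CC$ that each have a minimizer in $\BB_r$ has a minimizer in $\BB_{\lambda r}$. It is $\infty$ if there is no such number.

\smallskip A point is \emph{$r$-reachable} if it can be produced from the origin by finitely many operations of two types:
\begin{itemize}
\item a step $x\mapsto x-\eta\nabla f(x)$, where $f\in\CC$ has a minimizer in $\BB_r$, $\eta\ge0$ and $\eta L_f\le1$;
\item a convex combination of points produced earlier.
\end{itemize}
The \emph{iterate radius} $\Gamma(\CC)$ is the supremum of $\|x\|/r$ over all $r>0$ and all $r$-reachable $x$.

This model covers incremental and stochastic gradient descent and federated averaging. It also covers decentralized gradient descent,
\begin{equation}\label{DGD}
\textstyle x_i^+=\sum_jw_{ij}x_j-\eta\nabla f_i(x_i),
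\end{equation}
with row-stochastic weights such that $w_{ii}>0$ and $\eta L_{f_i}\le w_{ii}$. Indeed, \eqref{DGD} is a step of size $\eta/w_{ii}$ followed by an average. The agents, their functions and the weights may all change at every iteration.

\smallskip The \emph{Hessian cone} $\KK$ of $\CC$ is the closed convex cone generated by the matrices $\nabla^2f(x)$, where $f\in\CC$ and $\nabla f$ is differentiable at $x$. We denote by $\QQ(\KK)$ the curvature class of all quadratic functions with Hessian in $\KK$. A matrix of maximal rank in $\KK$ has a range $E$ that contains the range of every matrix of $\KK$, since $\KK$ is closed under sums.

\subsection{Two Matrix Formulas}
We first record a mean value property.

\smallskip\begin{lemma}\label{L.sec}
For $f\in\CC$ and $x,a\in\R^n$, there is $A\in\KK$ with $A\preceq L_fI$ and $\nabla f(x)-\nabla f(a)=A(x-a)$.
\end{lemma}

\smallskip\begin{proof}
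By the theorems of Rademacher and Fubini, for almost every $u$ the Hessian exists almost everywhere on the segment $[a+u,x+u]$. Its average $A_u$ over that segment lies in $\KK$, and satisfies $A_u\preceq L_fI$ and $\nabla f(x+u)-\nabla f(a+u)=A_u(x-a)$. Take a limit point of $A_u$ as $u\to0$.
\end{proof}

\smallskip\begin{proposition}\label{P.static}
A number $\lambda$ has the property in the definition of $\Lambda(\CC)$ if and only if
\begin{equation}\label{point}
\textstyle\sum_i\|A_iz\|\le\lambda\big\|\sum_iA_iz\big\|
\end{equation}
for all $z\in\R^n$ and all finite families of matrices $A_i\in\KK$. In particular, $\Lambda(\CC)=\Lambda(\QQ(\KK))\ge1$.
\end{proposition}

\smallskip\begin{proof}
Assume the property, and first let each $A_i$ be a Hessian of some $f_i\in\CC$. We may suppose that $\nabla f_i(0)=0$ and $\nabla^2f_i(0)=A_i$. Choose $a_i\in\BB_1$ with $\ip{a_i}{A_iz}=\|A_iz\|$. The function $f_i-\ip{\nabla f_i(ra_i)}{\cdot}$ belongs to $\CC$ and is minimized at $ra_i$. Hence some $x_r\in\BB_\lambda$ satisfies $\sum_i\nabla f_i(rx_r)=\sum_i\nabla f_i(ra_i)$. Dividing by $r$ and letting $r\to0$ along a subsequence gives $x\in\BB_\lambda$ with
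\begin{equation}\label{normal}
\textstyle\sum_iA_ix=\sum_iA_ia_i .
\end{equation}
The inner product of \eqref{normal} with $z$ yields \eqref{point}. Repeating summands, we get \eqref{point} for integer multiples of Hessians. Homogeneity, the triangle inequality and continuity extend it to $\KK$.

Conversely, assume \eqref{point} and let $f_i\in\CC$ be minimized at $a_i\in\BB_r$. Let $B\in\KK$ have range $E$. By Lemma~\ref{L.sec}, the $f_i$ are constant along $E^\perp$. For $\varepsilon>0$, the function $\sum_if_i+\frac\varepsilon2\|\cdot\|_B^2$ therefore has a minimizer $x\in E$. The same lemma gives $Mx=\sum_iA_ia_i$, where $A_i\in\KK$ and $M=\varepsilon B+\sum_iA_i$. As $M$ has range $E$, we can write $x=Mz$, and
\[
\textstyle\|x\|^2=\sum_i\ip{A_iz}{a_i}\le r\lambda\|Mz\|=r\lambda\|x\|.
\]
A limit point of $x$ as $\varepsilon\to0$ minimizes $\sum_if_i$ and lies in $\BB_{\lambda r}$.
\end{proof}

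\smallskip We turn to the iterates. A \emph{run} is a finite sequence
\begin{equation}\label{run}
y_t=(I-A_t)y_{t-1},\quad A_t\in\KK,\ A_t\preceq I,\quad t\in[N],
\end{equation}
and its length is $\sum_t\|A_ty_{t-1}\|$. Let $\ell(\KK)$ be the supremum of the lengths of the runs with $\|y_0\|\le1$.

\smallskip\begin{proposition}\label{P.dyn}
Every curvature class satisfies
\[
\Lambda(\CC)\le\Gamma(\CC)\le\Gamma(\QQ(\KK))=\ell(\KK).
\]
\end{proposition}

\smallskip\begin{proof}
Gradient descent on a sum, started at the origin with a small constant step, produces reachable points, and its gradients tend to zero. If $\Gamma(\CC)$ is finite, a limit point is a minimizer in $\BB_{\Gamma(\CC)r}$. This proves the first inequality.

By Lemma~\ref{L.sec}, each step has the form
\begin{equation}\label{step}
x^+=x-A(x-a),\quad A\in\KK,\ A\preceq I,\ a\in\BB_r.
\end{equation}
Conversely, \eqref{step} is a step on $\frac12\|\cdot-a\|_A^2\in\QQ(\KK)$. This proves the second inequality.

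The maps \eqref{step} are affine, so for $\QQ(\KK)$ all averages can be postponed to the end, where they do not increase the largest norm. Numbering the steps backwards, $N$ steps from the origin lead to
\[
\textstyle x=\sum_{t\in[N]}(I-A_1)\cdots(I-A_{t-1})A_ta_t.
\]
Thus $\ip{y_0}{x}=\sum_t\ip{A_ty_{t-1}}{a_t}$, with $y_t$ given by \eqref{run}. Maximizing over the $a_t$ and $y_0$ gives the equality.
\end{proof}

\smallskip Two examples relate these formulas to earlier work. For the $L$-smooth $\mu$-strongly convex functions, put $\kappa=L/\mu$ and $\lambda=\frac12(\sqrt\kappa+1/\sqrt\kappa)$. The Kantorovich inequality states that $\lambda\ip{z}{Az}\ge\|z\|\|Az\|$ on $\KK$. Summing it gives \eqref{point}, hence the bound of \cite{ZGH}. It also gives $\|y_t\|\le\|y_{t-1}\|-\|A_ty_{t-1}\|/(2\lambda)$ along a run, so $\Gamma\le2\lambda$. The dimension plays no role for this class.

Suppose next that $\KK$ is generated by finitely many matrices $v_jv_j^\top$, as for regression losses with a fixed design. The vectors $Az$ then lie in the pointed cone generated by the $\ip{v_j}{z}v_j$. There are finitely many such cones, so \eqref{point} holds for some $\lambda$. This is the phenomenon of \cite{Dikin,Stewart,Todd}.

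\section{Bounded minimizers imply bounded iterates}\label{Sec.up}
In this section $\KK$ satisfies \eqref{point}, and $R=5(32\lambda)^{n-1}$. We construct a convex function that no step can increase. For polyhedra, invariant convex sets can be fitted to the faces, as is done for the Skorokhod problem \cite{DI}. A general cone $\KK$ provides no such faces. In their place, we use the sets of points that every summand prefers to a given point.

\smallskip Call a pair $(z,\varrho)\in\R^n\times[0,R]$ \emph{safe} if
\begin{equation}\label{safe}
\ip{z}{Az}\ge(2\varrho+3)\|Az\|\qquad\forall A\in\KK.
\end{equation}
This ensures that, for $r=1$, a step taken near $z$ cannot increase $\ip{z}{\cdot}$. The following covering lemma is the core of the proof.

\smallskip\begin{lemma}\label{L.cover}
For every $x\in\R^n$ there is a safe pair $(z,\varrho)$ with $\|x-z\|\le\varrho$.
\end{lemma}

\smallskip\begin{proof}
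For $\delta\ge0$, let $P_\delta$ be the set of points $q$ such that
\[
\|q-a\|_A\le\|x-a\|_A\qquad\forall A\in\KK,\ a\in\BB_\delta.
\]
These sets are closed and convex, contain $x$, and shrink as $\delta$ grows. Let $p_\delta$ be the point of least norm in $P_\delta$.

\smallskip\noindent\emph{Step 1. If $3\le\delta\le4R$ and $\|p_\delta\|\le\delta/4$, then $(x-p_\delta,\delta/4)$ is a pair as required.}
With $z=x-p_\delta$, we have for all $a\in\BB_\delta$
\[
0\le\|x-a\|_A^2-\|p_\delta-a\|_A^2=\ip{Az}{z+2p_\delta-2a}.
\]
Taking $a$ along $Az$ gives $\ip{z}{Az}\ge\frac32\delta\|Az\|$, and $\frac32\delta\ge\frac\delta2+3$.

\smallskip\noindent\emph{Step 2. If $\delta>0$, $p_\delta\ne0$ and $u=p_\delta/\|p_\delta\|$, then}
\begin{equation}\label{slab}
0\le\ip{u}{q}\le2\lambda\delta\qquad\forall q\in P_\delta.
\end{equation}
Fix $0<s<\|p_\delta\|$. The compact ball $\BB_s$ misses $P_\delta$. Hence there are finitely many functions $\varphi_i(q)=\|q-a_i\|_{A_i}^2-\|x-a_i\|_{A_i}^2$, with $A_i\in\KK$ and $a_i\in\BB_\delta$, whose maximum is positive on $\BB_s$. By the minimax theorem, a convex combination $\varphi$ of them is positive on $\BB_s$. The set $S=\{\varphi\le0\}$ contains $P_\delta$ and misses $\BB_s$.

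By Proposition~\ref{P.static}, $\varphi$ has a minimizer $\bar q\in\BB_{\lambda\delta}$. Since $\varphi$ is quadratic, $S=2\bar q-S$. Let $p'$ be the point of least norm in $S$, and $u'=p'/\|p'\|$. The function $\ip{u'}{\cdot}$ is nonnegative on $S$. By symmetry, it is at most $2\ip{u'}{\bar q}\le2\lambda\delta$ on $S$. Finally, $p_\delta\in S$ implies
\[
\|p_\delta-p'\|^2\le\|p_\delta\|^2-\|p'\|^2\le\|p_\delta\|^2-s^2.
\]
Thus $u'\to u$ as $s\to\|p_\delta\|$, which proves \eqref{slab}.

\smallskip\noindent\emph{Step 3.} Suppose that the lemma fails at $x$. Then $(x,0)$ is not safe, so $\|x\|_A^2<3\|Ax\|$ for some $A\in\KK$. With $u_0=Ax/\|Ax\|$, every $q\in P_0$ satisfies
\[
|\ip{u_0}{q}|\le\|x\|_A\|q\|_A/\|Ax\|\le3.
\]
Put $b_k=3(32\lambda)^k$, $\delta_0=0$, and $\delta_k=16b_{k-1}$ for $k\in[n-1]$. Step~1 forces $\|p_{\delta_k}\|>4b_{k-1}$ for these $k$. Let $u_k=p_{\delta_k}/\|p_{\delta_k}\|$. As $2\lambda\delta_k=b_k$ for $k\ge1$, Step~2 shows that
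\begin{equation}\label{thin}
|\ip{u_k}{q}|\le b_k\qquad\forall q\in P_{\delta_k},\quad 0\le k\le n-1.
\end{equation}
For $j<k$ we have $p_{\delta_k}\in P_{\delta_j}$, and therefore
\[
|\ip{u_j}{u_k}|\le\frac{b_j}{4b_{k-1}}\le\tfrac14\,32^{-(k-j-1)}.
\]
In each row of the Gram matrix of $u_0,\dots,u_{n-1}$, the absolute values of the off-diagonal entries sum to at most $\frac{16}{31}$. Its eigenvalues are thus at least $\frac{15}{31}$, and these $n$ vectors form a basis. Taking $q=x$ in \eqref{thin}, we obtain
\[
\textstyle\|x\|^2\le\frac{31}{15}\sum_kb_k^2\le\frac{31}{15}\cdot\frac{1024}{1023}\,b_{n-1}^2\le R^2.
\]
But $(0,R)$ is safe, a contradiction.
\end{proof}

\smallskip\begin{theorem}\label{T.up}
Let $\CC$ be a curvature class on $\R^n$ with $\Lambda(\CC)\le\lambda<\infty$. There is a convex function $V$ with
\begin{equation}\label{sandwich}
\|x\|^2\le V(x)\le\|x\|^2+R^2
\end{equation}
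such that $V(x^+)\le V(x)$ for every step \eqref{step} with $r=1$. Consequently,
\[
\Gamma(\CC)\le\ell(\KK)\le5(32\lambda)^{n-1}.
\]
\end{theorem}

\smallskip\begin{proof}
Define
\[
V(x)=\max_{(z,\varrho)\text{ safe}}\ \big\{\|x\|^2+\varrho^2-\|x-z\|^2\big\}.
\]
The maximum exists because the set of safe pairs is closed and $\varrho\le R$. The expression in braces is affine in $x$, with gradient $2z$, so $V$ is convex. Lemma~\ref{L.cover} gives \eqref{sandwich}.

Let $(z,\varrho)$ attain the maximum at $x^+$. By \eqref{sandwich}, $\|x^+-z\|\le\varrho$. Put $s=\|x-x^+\|$. If $s\le\varrho+2$, then $\|x-a-z\|\le2\varrho+3$, and \eqref{safe} gives
\[
\ip{z}{x-x^+}=\ip{Az}{z}+\ip{Az}{x-a-z}\ge0.
\]
Hence $V(x^+)\le V(x)$. If $s>\varrho+2$, we use $A(I-A)\succeq0$, which yields $\ip{x-x^+}{x^+-a}\ge0$. It follows that
\[
\|x\|^2-\|x^+\|^2=s^2+2\ip{x-x^+}{x^+}\ge s^2-2s\ge\varrho^2,
\]
and $V(x^+)\le\|x^+\|^2+\varrho^2\le\|x\|^2\le V(x)$.

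Every point that is $1$-reachable for $\QQ(\KK)$ therefore satisfies $\|x\|^2\le V(x)\le V(0)\le R^2$. The steps \eqref{step} scale with $r$, so $\Gamma(\QQ(\KK))\le R$, and Proposition~\ref{P.dyn} completes the proof.
\end{proof}

\smallskip The next corollary collects three uses of a bound on $\ell(\KK)$. None of them depends on the number of agents, the network or the time horizon.

\smallskip\begin{corollary}\label{C.use}
Let $\CC$ be a curvature class with $\Lambda(\CC)\le\lambda<\infty$, and let $\ell=\ell(\KK)\le5(32\lambda)^{n-1}$. Let all functions below belong to $\CC$, with step sizes as in Section~\ref{Sec.pre}.
\begin{enumerate}
\item[(i)] If all agents enter the system \eqref{DGD} with a state in $\BB_\rho$, and all their functions have a minimizer in $\BB_r$, then all states remain in $\BB_{\rho+\ell r}$.
\item[(ii)] If the $f_t$ share a minimizer $x^\star$, the sequence $x_t=x_{t-1}-\eta_t\nabla f_t(x_{t-1})$ has total length at most $\ell\|x_0-x^\star\|$.
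\item[(iii)] For arbitrary $f_t$, let $x_t$ follow the recursion in (ii). Let $x_0'=x_0$ and $x'_t=x'_{t-1}-\eta_t\nabla f_t(x'_{t-1}-a_t)$, where $a_t\in\BB_r$. Then $\|x_t'-x_t\|\le\ell r$ for all $t$.
\end{enumerate}
\end{corollary}

\smallskip\begin{proof}
Let $X$ be the set of $r$-reachable points of $\QQ(\KK)$. The convex set $\BB_\rho+X$ is invariant under \eqref{step}, since $\|I-A\|\le1$. This gives (i). By Lemma~\ref{L.sec}, $x_t-x^\star$ obeys \eqref{run} in (ii), and $x_t'-x_t$ obeys \eqref{step} in (iii).
\end{proof}

\smallskip Part (iii) says that bounded errors in the points where gradients are evaluated do not accumulate over time. Finite length, as in (ii), was known for relaxed projections onto a finite family of subspaces \cite{GT}.

\section{A matching lower bound}\label{Sec.low}
Our examples use Hessians with widely separated eigenvalues, as in the path length bounds of \cite{GBR} for one quadratic. A \emph{graded matrix} has the form
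\[
\textstyle H=\sum_{j\in[n]}\tau^jv_jv_j^\top,\qquad0<\tau<1,
\]
where the $v_j$ are mutually orthogonal, possibly zero, and independent of $\tau$. Its \emph{projectors} are the orthogonal projectors onto $\{v_1,\dots,v_k\}^\perp$, $k\in[n]$.

Given finitely many graded matrices $H_i$, not all zero, let $h(y)$ be the supremum of $\sum_t\|y_t-y_{t-1}\|$ over the finite sequences with $y_0=y$ and $y_t=Q_ty_{t-1}$, where each $Q_t$ is a projector of some $H_i$. By definition, each such projector $Q$ satisfies
\begin{equation}\label{bell}
h(y)\ge\|y-Qy\|+h(Qy).
\end{equation}

\begin{lemma}\label{L.graded}
Suppose that \eqref{point} holds with $A_i=w_iH_i$, for all $\tau$, all $z$ and all positive weights $w_i$. Then $h$ is continuous and $h(y)\le G(n,\lambda)\|y\|$.
\end{lemma}

\smallskip\begin{proof}
By continuity and the triangle inequality, \eqref{point} holds on the cone $\KK_\tau$ generated by the $H_i$. Propositions~\ref{P.static} and~\ref{P.dyn} give $\ell(\KK_\tau)\le G(n,\lambda)$. For small $\tau$ we have $H_i\preceq I$. With $N=\lceil\tau^{-k-1/2}\rceil$, the matrix $(I-H_i)^N$ tends to the $k$th projector of $H_i$ as $\tau\to0$. The length of these $N$ steps is at least the displacement they produce. Approximating each projector of a finite sequence in this way proves the inequality.

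Finally, $h$ is a supremum of seminorms and is finite by Theorem~\ref{T.up}. It is thus a seminorm, hence continuous.
\end{proof}

\smallskip\begin{theorem}\label{T.low}
For all $n\ge2$ and $\lambda\ge32$, we have $G(n,\lambda)\ge(\lambda/16)^{n-1}$.
\end{theorem}

\smallskip\begin{proof}
Let $\varepsilon=8/\lambda\le\frac14$. We use $H_0=\sum_j\tau^je_je_j^\top$ and, for $2\le k\le n$ and $c\in\{\varepsilon,1\}$,
\[
\textstyle H_{k,c}=\tau^k(e_1+ce_k)(e_1+ce_k)^\top+\sum_{j\notin\{1,k\}}\tau^je_je_j^\top.
\]

\noindent\emph{The minimizers are close.} Take positive weights $w_i$ with sum one, and points $a_i\in\BB_1$, one for each matrix. Let $x$ minimize $\sum_iw_i\|x-a_i\|_{H_i}^2$. We show that $\|x\|\le\lambda$. As in \eqref{normal}, this implies the hypothesis of Lemma~\ref{L.graded}.

Let $\alpha_k,\beta_k$ be the weights of $H_{k,\varepsilon},H_{k,1}$, and $\gamma_k=\alpha_k+\beta_k$. Up to a constant, the objective is $\tau w_0(x_1-a_{0,1})^2+\sum_{k\ge2}\tau^kF_k$, where
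\begin{align*}
F_k={}&(1-\gamma_k)(x_k-b_k)^2+\alpha_k(x_1+\varepsilon x_k-s_k)^2\\
&+\beta_k(x_1+x_k-t_k)^2.
\end{align*}
Here $|s_k|,|t_k|\le\sqrt2$, and $b_k$ is the weighted mean of the $k$th coordinates of the remaining $a_i$. In particular, $|b_k|\le1$ and $(1-\gamma_k)|b_k|\le\sum_iw_i|a_{i,k}|$.

A full-rank weighted least-squares solution is a convex combination of the solutions of the nonsingular square subsystems \cite{BTT}. For $F_k$, these have first coordinates
\[
s_k-\varepsilon b_k,\qquad t_k-b_k,\qquad\frac{s_k-\varepsilon t_k}{1-\varepsilon},
\]
all in $[-\frac52,\frac52]$. After minimizing over $x_2,\dots,x_n$, the objective is thus a sum of strictly convex functions of $x_1$ with minimizers in that interval. Hence $|x_1|\le\frac52$.

Now $x_k$ is the mean of $b_k$, $(s_k-x_1)/\varepsilon$ and $t_k-x_1$, with weights proportional to $1-\gamma_k$, $\alpha_k\varepsilon^2$ and $\beta_k$. So $|x_k|\le4/\varepsilon$ for all $k\ge2$, and
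\[
\textstyle|x_k|\le2\sum_iw_i|a_{i,k}|+8\gamma_k\qquad\text{if }\gamma_k\le\frac12.
\]
Since $\sum_k\gamma_k\le1$, at most one index has $\gamma_k>\frac12$. The triangle inequality gives $\|x\|\le\frac52+\frac4\varepsilon+2+8\le\frac8\varepsilon=\lambda$.

\smallskip\noindent\emph{The runs are long.} Let $Q_1$ project onto $e_1^\perp$. Let $Q_{k,c}$ project onto the orthogonal complement of $e_2,\dots,e_{k-1},e_1+ce_k$. These are projectors of our matrices. We claim that for $k\in[n]$, $t\in\R$ and $y\in\mathrm{span}(e_{k+1},\dots,e_n)$,
\begin{equation}\label{star}
h(y+te_k)\ge h(y)+|t|(2\varepsilon)^{1-k}.
\end{equation}
For $k=1$, this is \eqref{bell} with $Q_1$. Let $k\ge2$ and $t'=t/(1+\varepsilon^2)$. The projector $Q_{k,\varepsilon}$ maps $y+te_k$ to $y+t'e_k-\varepsilon t'e_1$. If $k\ge3$, we further apply $Q_{k-1,1}$ and then $Q_1$, and reach $y+t'e_k+\frac\varepsilon2t'e_{k-1}$. In both cases, \eqref{bell} and the claim for $k-1$ give
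\[
h(y+te_k)\ge h(y+t'e_k)+\tfrac\varepsilon2|t'|(2\varepsilon)^{2-k}.
\]
We iterate this inequality. Since $h$ is continuous and $\sum_{i\ge1}(1+\varepsilon^2)^{-i}=\varepsilon^{-2}$, we obtain \eqref{star}. Hence $G(n,\lambda)\ge h(e_n)\ge(2\varepsilon)^{1-n}$.
\end{proof}

\smallskip As $G(n,\lambda)\ge1$, Theorems~\ref{T.up} and~\ref{T.low} prove \eqref{main1} for all $n\ge1$ and $\lambda\ge1$.

\section{The threshold $\sqrt2$}\label{Sec.thr}
The bounds \eqref{main1} do not tell whether a small minimizer radius prevents exponential growth. We now show that it does so below $\sqrt2$ and not above. At this value, \eqref{point} stops forcing two vectors $Az$ and $Bz$ to form an acute angle.

\smallskip\begin{theorem}\label{T.sub}
For $1\le\lambda<\sqrt2$, there is a constant $C_\lambda$ such that $\sqrt n\le G(n,\lambda)\le C_\lambda\sqrt n$ for all $n$.
\end{theorem}

\smallskip\begin{proof}
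The single graded matrix $\sum_j\tau^je_je_j^\top$ satisfies \eqref{point} with $\lambda=1$. Its projectors erase the coordinates one at a time, so $h(y)\ge\sum_j|y_j|$. Lemma~\ref{L.graded} gives the lower bound.

For the upper bound, let $\KK$ satisfy \eqref{point}. We bound $\ell(\KK)$, writing $C$ for constants that depend only on $\lambda$. Components in $E^\perp$ do not affect the length of a run. We may therefore restrict to $E$ and fix $B\in\KK$ with $B\succ0$ and $\|B\|=1$.

\smallskip\noindent\emph{Step 1. All matrices are comparable to $B$.} Let $\gamma=2/\lambda^2-1>0$ and $A\in\KK$. Apply \eqref{point} to multiples of $A$ and $B$ whose images of $z$ have equal norms. This gives $\ip{Az}{Bz}\ge\gamma\|Az\|\|Bz\|$. With $T=AB^{-1}$, it reads
\begin{equation}\label{acute}
\ip{Tu}{u}\ge\gamma\|Tu\|\|u\|\qquad\forall u.
\end{equation}
Such maps are known to be well conditioned \cite{Kovalev}, and we include a short argument. Put $\alpha=\|T\|$. Let $u$ be a unit vector and $s=\ip{Tu}{u}$, so that $\gamma\|Tu\|\le s$. Choose a unit vector $v$ with $\|Tv\|=\alpha$ and $\ip{u}{v}\ge0$. Then $w=u+\frac\gamma4v$ has norm at least one. By \eqref{acute}, and because the form $\ip{T\cdot}{\cdot}$ is nonnegative,
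\[
\tfrac{\gamma^2}4\alpha-s\le\gamma\|Tw\|\le\ip{Tw}{w}\le2s+\tfrac{\gamma^2}8\alpha.
\]
Hence $s\ge\beta\alpha$, where $\beta=\gamma^2/24$. For all $z$, we thus have
\begin{equation}\label{comp}
\|Az\|\le\alpha\|Bz\|,\qquad\ip{Az}{Bz}\ge\beta\alpha\|Bz\|^2.
\end{equation}
In particular, $A^2\succeq(\beta\alpha B)^2$. The matrix square root is monotone, so $A\succeq\beta\alpha B$. If $A\preceq I$, it follows that $\alpha\le1/\beta$.

\smallskip\noindent\emph{Step 2. Two energies decrease.} Let $y^+=y-Ay$ with $A\preceq I$. First,
\begin{equation}\label{en1}
\|y^+\|^2\le\|y\|^2-\|y\|_A^2\le\|y\|^2-\beta\alpha\|y\|_B^2.
\end{equation}
Next, put $\theta=2/\beta^2$ and
\[
\EE(y)=\min_u\big\{\|u\|_B^2+\tfrac1\theta\|y-u\|^2\big\}.
\]
The minimum is attained at $u=(I+\theta B)^{-1}y$, and $\|y\|_B^2/(1+\theta)\le\EE(y)\le\|y\|_B^2$. Let $w=y-u=\theta Bu$. By \eqref{comp},
\begin{align*}
\ip{w}{Ay}&\ge\theta\beta\alpha\|Bu\|^2+\|w\|_A^2,\\
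\|Ay\|^2&\le2\alpha^2\|Bu\|^2+2\|w\|_A^2.
\end{align*}
Using the same $u$ for $y^+$, and $2\alpha/\theta\le\beta$, we obtain
\begin{align}
\EE(y^+)-\EE(y)&\le\tfrac1\theta\big(\|Ay\|^2-2\ip{w}{Ay}\big)\nonumber\\
&\le-\beta\alpha\|Bu\|^2\le-\tfrac{\beta\alpha}{(1+\theta)^2}\|By\|^2.\label{en2}
\end{align}

\noindent\emph{Step 3. Estimates for a run.} For a run \eqref{run}, let $\alpha_t=\|A_tB^{-1}\|$, call $D=\sum_t\alpha_t$ its duration, and write $y_N=\Phi y_0$. By \eqref{comp}, the Cauchy--Schwarz inequality and \eqref{en2}, its length is at most
\begin{equation}\label{len}
\textstyle\sqrt D\,\big(\sum_t\alpha_t\|By_{t-1}\|^2\big)^{1/2}\le C\sqrt D\,\|y_0\|_B.
\end{equation}
Since $\EE$ decreases, $\|y_N\|_B\le C\|y_{t-1}\|_B$ for all $t$. Summing \eqref{en1} then gives $D\|y_N\|_B^2\le C\|y_0\|^2$. The reversed run has the same duration and has matrix $\Phi^\top$. For $D>0$, we conclude that
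\begin{equation}\label{smoothing}
\|B^{1/2}\Phi\|\le C/\sqrt D,\qquad\|\Phi B^{1/2}\|\le C/\sqrt D.
\end{equation}

\noindent\emph{Step 4. Summation.} Let $y_0$ be a unit eigenvector of $B$ with eigenvalue $\nu\le1$. Put $s=1/(\beta\nu)$, so that every $\alpha_t\le s$. Cut the run into consecutive blocks $j=0,1,\dots$, where block $j$ has duration in $[2^js,2^{j+1}s]$, except that the last one may be shorter.

By \eqref{len}, blocks $0$ and $1$ have total length at most $C\sqrt{s\nu}\le C$. For $j\ge2$, apply the second bound of \eqref{smoothing} to blocks $0,\dots,j-2$ together, and the first to block $j-1$. Since $y_0=\nu^{-1/2}B^{1/2}y_0$, the starting point $y$ of block $j$ satisfies
\[
\|y\|_B\le C\,(2^js)^{-1}\nu^{-1/2}.
\]
By \eqref{len}, block $j$ has length at most $C(2^js\nu)^{-1/2}\le C2^{-j/2}$. The whole run therefore has length at most $C$.

For fixed matrices $A_t$, the length is a seminorm of $y_0$. Expanding a unit vector in an orthonormal eigenbasis of $B$ gives $\ell(\KK)\le C\sqrt n$.
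\end{proof}

\smallskip For $\lambda<\sqrt2$, Corollary~\ref{C.use} thus holds with $\ell\le C_\lambda\sqrt n$. Above the threshold, a cone generated by two Hessians already gives exponential growth. We couple them through a Hadamard matrix, which has a much smaller norm than the matrix of its absolute values. The relevance of that second matrix for updates in arbitrary order goes back to \cite{CM}.

\smallskip\begin{theorem}\label{T.super}
Let $\lambda>\sqrt2$ and $c=1-2/\lambda^2$. Then
\[
G(n,\lambda)\ge\tfrac18\,2^{c^2n/32}\qquad\text{for all }n.
\]
\end{theorem}

\smallskip\begin{proof}
Let $d$ be the power of two with $16/c^2\le d<32/c^2$, and $p=\lfloor n/d\rfloor$. The bound is trivial if $p=0$, so let $p\ge1$. Take an orthogonal $d\times d$ matrix $U$ with entries $\pm d^{-1/2}$. Let $W$ be block tridiagonal, with $p$ diagonal blocks $I$, subdiagonal blocks $\frac c2U$ and superdiagonal blocks $\frac c2U^\top$.

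Since $\|W-I\|\le c<1$, $W$ is the Gram matrix of linearly independent unit vectors $v_1,\dots,v_{pd}\in\R^n$, arranged in $p$ layers of size $d$. The vectors of the odd layers are orthonormal, and so are those of the even layers. Define graded matrices $H_1$ and $H_2$ by summing $\tau^jv_jv_j^\top$ over the odd and the even layers, respectively. For $g_1,g_2$ in their respective ranges,
\[
\|g_1+g_2\|^2\ge(1-c)\big(\|g_1\|^2+\|g_2\|^2\big)\ge\frac{(\|g_1\|+\|g_2\|)^2}{\lambda^2}.
\]
Lemma~\ref{L.graded} therefore applies.

\smallskip Let $\Pi_j$ project onto $\{v_1,\dots,v_j\}^\perp$, with $\Pi_0=I$. Put $\tilde v_j=\Pi_{j-1}v_j$ and $\sigma_j=\|\tilde v_j\|^2\in(0,1]$, and define recursively
\[
\textstyle m_j=1+\sum_{i<j}m_i|\ip{\tilde v_i}{v_j}|.
\]
We claim that for all $j$ and $y$,
\begin{equation}\label{rec}
\textstyle h(y)\ge h(\Pi_jy)+\sum_{i\le j}m_i|\ip{\tilde v_i}{y}|.
\end{equation}
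This is clear for $j=0$. Assume it for $j-1$, and put $y'=\Pi_{j-1}y$ and $\rho=\ip{v_j}{y'}=\ip{\tilde v_j}{y}$. As $y'$ is orthogonal to $v_1,\dots,v_{j-1}$, the $j$th projector of the matrix containing $v_j$ maps $y'$ to $y'-\rho v_j$. By \eqref{bell} and the induction hypothesis,
\[
h(y')\ge|\rho|+h(y'-\rho v_j)\ge m_j|\rho|+h(y'-\rho\tilde v_j).
\]
The point $y'-\rho\tilde v_j$ is again orthogonal to $v_1,\dots,v_{j-1}$, and its component along $\tilde v_j$ is that of $y'$ multiplied by $1-\sigma_j$. Repeating the argument, we converge to $\Pi_jy$ without increasing $h$. Hence $h(y')\ge m_j|\rho|+h(\Pi_jy)$, which together with the induction hypothesis at $y$ proves \eqref{rec}.

\smallskip It remains to estimate $m_j$. Project the vectors of layer $k$ onto the orthogonal complement of the earlier layers. The Gram matrix of these projections is the Schur complement $S_k$, where
\[
S_1=I,\qquad S_{k+1}=I-\tfrac{c^2}4US_k^{-1}U^\top.
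\]
By induction, $S_k$ is a multiple of $I$ and $S_k\succeq\frac12I$. The projections are thus mutually orthogonal, so they are the vectors $\tilde v_i$ of layer $k$, and $\sigma_i\ge\frac12$.

In particular, for $i$ in layer $k$, the difference $\tilde v_i-v_i$ lies in the span of layers $1,\dots,k-1$, which are orthogonal to layer $k+1$. For $j$ in layer $k+1$, we get $|\ip{\tilde v_i}{v_j}|=c/(2\sqrt d)$. The smallest $m_j$ in a layer is therefore multiplied by at least $c\sqrt d/2\ge2$ from one layer to the next. For $j$ in the last layer, \eqref{rec} gives
\[
G(n,\lambda)\ge h(\tilde v_j/\sqrt{\sigma_j})\ge m_j\sqrt{\sigma_j}\ge2^{p-2}.
\]
Since $p>c^2n/32-1$, the theorem follows.
\end{proof}

\smallskip Theorems~\ref{T.up}, \ref{T.sub} and~\ref{T.super} together prove \eqref{main2}.

\section{Conclusions}
For every curvature class, a finite minimizer radius is enough to guarantee that gradient steps of size at most $1/L$ and averaging remain bounded under arbitrary changes of the summands. In the worst case, this guarantee is of order $\sqrt n$ for a fixed minimizer radius below $\sqrt2$, and exponential in $n$ above it. The behavior at $\sqrt2$ itself remains open. Our hard examples rely on widely separated curvatures and very long adversarial runs, so better bounds may hold when the number or the timing of the changes is restricted.

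\end{document}
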